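# Which Kernels Can a Density Sketch Sample?

Claude

*Autonomous unpublished manuscript*

## Abstract

A density sketch generates a synthetic point by choosing a histogram bin and then a uniform point in it. With a random partition, this can reproduce a kernel density estimate. We determine which radial kernels can be reproduced in high dimension, and with what total variation error.

The answer depends only on the law of $\sqrt d\log|Z|^2$, where $Z$ is drawn from the kernel. Up to $o(1)$, uniformly over kernels, the optimal error is the distance from this law to the laws having a Gaussian factor of variance $v$. Here $v=7/5$ for parallelepiped bins and $v=1$ for convex bins. Consequently, $\exp(-|x|^p)$ can be sampled with vanishing error by parallelepipeds exactly when $p\le 20/7$, and by convex bins exactly when $p\le4$. For the Gaussian kernel the optimal error is $e^{-\Theta(d)}$ in both classes. Disconnected bins approximate every radial kernel to error $1/(d+1)$, and this constant is sharp in every dimension.

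## 1 Introduction

A kernel density estimate (KDE) is easy to sample if the data are kept: choose a data point and add noise drawn from the kernel. The density sketches of Desai, Coleman and Shrivastava [1] keep only bin counts. Their noise comes from replacing a point by a uniform point of its bin, so it is fixed by the geometry of the partition.

It is observed in [1] that different random partitions give different kernels, and that convex bins can be sampled efficiently. We ask the converse question. *Given a kernel, how closely can a density sketch sample from its KDE?* Earlier work computes the kernels of particular partitions. To our knowledge, the best error over all partitions has not been studied, even for the three kernels named in [1]: Gaussian, Epanechnikov and uniform.

**Our contribution:** We find the optimal error for every radial kernel, up to a term that vanishes with the dimension. The lower bounds hold for all data-independent random partitions with the stated bin shape. They assume no stationarity, isotropy or lattice structure.

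**Bin shape determines a threshold.** Every convex bin blurs the length of the noise by a Gaussian amount. We find the least possible blur for convex bins and for parallelepipeds. The latter class contains all three partitioning schemes of [1].

**The Gaussian kernel becomes easier in high dimension.** A randomly rotated, shifted and scaled cubic grid samples it with exponentially small error. Other convex bins can improve only the constant in the exponent.

**Convexity has a cost.** For the spherical Epanechnikov and uniform kernels, the best error tends to $1$ with convex bins and to $0$ with unrestricted bins.

## 2 Background

### 2.1 Density Sketches

A density sketch [1] stores the counts of a histogram in a count sketch and keeps the heaviest bins in a heap. To sample, it picks a stored bin in proportion to its count and returns a uniform point of that bin. When the counts are exact and no occupied bin is dropped, this samples the histogram. We study the error that remains in that case.

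### 2.2 Random Partitions and Their Kernels

Averaging shifted grids gives the triangle kernel [2]. Independent random widths give products of kernels that are convex on a half-line, a class that excludes the Gaussian [3, 4]. O'Reilly and Tran [5] describe the kernels of iterated hyperplane tessellations. Hang [6] proves estimation rates for ensembles of rotated, stretched and shifted histograms. Each of these works treats a specified family of partitions.

### 2.3 Dithered Quantization

A related problem allows the decoder to return a designated point instead of a uniform point of the bin. Exact Gaussian noise is then possible with random widths [7, 8], but the output is not a sample from a histogram.

The construction closest to ours is that of Kobus, Theis and Gündüz [9]. They rotate a dithered lattice and add decoder noise, reaching Kullback–Leibler divergence $O(1/d)$ from the Gaussian. We borrow their observation that, after a random rotation, only the length of the noise must be matched. They leave random scaling as a direction for further work.

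### 2.4 Random Points in Convex Bodies

Central limit theorems for the distance between two random points are known for $\ell_p$ balls [10]. Our constants $1$ and $7/5$ are the limiting variances for the Euclidean ball and the cube. Jiang, Lee and Vempala [11] deduce a central limit theorem for inner products of isotropic log-concave vectors from bounds on the Poincaré constant. We need to handle bodies that are not isotropic, where the distance need not be asymptotically normal.

We use the following facts. Throughout, $c$ and $C$ are positive constants, absolute unless indicated.

**(F1)** If $X$ is isotropic and log-concave in $\mathbb R^d$, $d\ge2$, then $\operatorname{Var}g(X)\le\psi\,\mathbb E|\nabla g(X)|^2$ for smooth $g$, with $\psi=C\log d$ (Klartag [12]). Also, by Borell's lemma, $\mathbb P(|\langle X,\theta\rangle|>u)\le2e^{-cu}$ for unit vectors $\theta$.

**(F2)** If $V$ is a quadratic polynomial of a log-concave vector and has standard deviation $s>0$, then $\mathrm{TV}(V,V+t)\le C\sqrt{|t|/s}$ (Kosov [13, Corollary 5.2]).

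**(F3)** In every dimension there is a lattice whose Voronoi cell lies in a centered ball of at most $Cd^2$ times its volume (Rogers [14], who proves a stronger bound).

**(F4)** If $U$ is uniform in a convex body of width $w$ in the unit direction $\theta$, then $\langle U,\theta\rangle$ has density at most $d/w$. Indeed, the body contains the two cones joining any section to its extreme points in that direction.

## 3 Sampling a KDE with a Sketch

### 3.1 Notation

A **scheme** is a random partition of $\mathbb R^d$ into countably many Borel bins of finite positive volume. It is independent of the data, and the bin index is jointly measurable in the point and the randomness. Write $\mathrm{bin}(x)$ for the bin containing $x$. We ignore boundaries when calling a bin convex or a parallelepiped.

A **kernel** is a probability density $\kappa$. It is radial if it depends only on $|x|$. For data $x_1,\dots,x_n$, the histogram and the KDE are

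$$
\hat f_H(y)=\frac1n\sum_i\frac{\mathbf 1\{y\in \mathrm{bin}(x_i)\}}{\operatorname{vol}(\mathrm{bin}(x_i))},
\qquad
\hat f_K(y)=\frac1n\sum_i\kappa(y-x_i).
$$

A sample from a freshly drawn histogram has density $\mathbb E\hat f_H$, where the expectation is over the partition. The **error** of a scheme is the supremum of $\mathrm{TV}(\mathbb E\hat f_H,\hat f_K)$ over all data sets, with $\mathrm{TV}\in[0,1]$. By convexity, one-point data sets already give this supremum. Let

$$
\varepsilon_{\rm par}(\kappa)\ \ge\ \varepsilon_{\rm cvx}(\kappa)\ \ge\ \varepsilon_{\rm all}(\kappa)
$$

be the infima of the error over schemes with parallelepiped, convex and unrestricted bins.

The **profile** of a random vector $Z$ is the law of $\sqrt d\log|Z|^2$. Write $\nu_\kappa$ for the profile of $Z\sim\kappa$. For a set $D$, write $\nu_D$ for the profile of $U-U'$, where $U,U'$ are independent and uniform in $D$. Passing to profiles cannot increase total variation, and it preserves total variation between radial densities.

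Finally, define

$$
\Delta_v(\nu)=\inf_\mu\ \mathrm{TV}\big(\nu,\ \mu*N(0,v)\big),
$$

where $\mu$ ranges over probability laws on $\mathbb R$. This function is convex, translation invariant and $1$-Lipschitz in $\nu$.

### 3.2 Constructing the Partition

**Intuition:** A random shift makes the noise independent of the data point. A random rotation makes it radial. A random width then convolves its profile with any law we choose. Convolution only spreads a profile, so we want a tile whose profile is as narrow as possible.

> **Algorithm 1: Randomizing a tiling**
>
> *Input:* a tiling by translates of a set $T$, periodic under a lattice $\Lambda$, and a law for the width $h>0$.
>
> 1. Independently draw $h$, a Haar orthogonal matrix $O$, and a shift $s$ uniform modulo $\Lambda$.
> 2. Use the bins $hO(T'+s)$, where $T'$ ranges over the tiles.
> 3. Count and sample as in [1].

For the cubic grid, the bin index is $\lfloor O^{\top}x/h-s\rfloor$. Counts built with the same $(h,O,s)$ are additive.

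## 4 Analysis

We state the main theorem and its consequences first, followed by the results from which it is assembled. All proofs for this section are in Appendix A.

**Theorem 1 (Main Theorem).** *There is a sequence $\eta_d\to0$ such that every radial kernel $\kappa$ on $\mathbb R^d$ satisfies*

$$
|\varepsilon_{\rm par}(\kappa)-\Delta_{7/5}(\nu_\kappa)|\le\eta_d,\qquad
|\varepsilon_{\rm cvx}(\kappa)-\Delta_{1}(\nu_\kappa)|\le\eta_d,\qquad
\varepsilon_{\rm all}(\kappa)\le\frac1{d+1}.
$$

*The first two upper bounds are obtained by Algorithm 1 with tilings that do not depend on $\kappa$: the cubic grid and a lattice Voronoi tiling, respectively.*

**Corollary 1.** *Fix $p>0$, and put $\delta(p,v)=\mathrm{TV}(N(0,4/p),N(0,v))$. At any bandwidth, the optimal errors have the following limits as $d\to\infty$.*

| Kernel | Parallelepipeds | Convex bins | All bins |
|---|---|---|---|
| $\exp(-\lvert x\rvert^p)$, $p\le20/7$ | $0$ | $0$ | $0$ |
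| $\exp(-\lvert x\rvert^p)$, $20/7<p\le4$ | $\delta(p,7/5)>0$ | $0$ | $0$ |
| $\exp(-\lvert x\rvert^p)$, $p>4$ | $\delta(p,7/5)>0$ | $\delta(p,1)>0$ | $0$ |
| Epanechnikov or uniform, on a ball | $1$ | $1$ | $0$ |

**Interpretation.** An optimization over random tessellations reduces to a one-dimensional deconvolution problem. Skewed or unequal widths give no asymptotic gain over cubes, but other convex shapes do. The kernel of a scheme is always positive semidefinite, so exact sampling of $\exp(-|x|^p)$ requires $p\le2$. Both thresholds for approximate sampling lie beyond this barrier.

**Theorem 2 [Gaussian kernel].** *For the standard Gaussian density $\gamma$ on $\mathbb R^d$,*

$$
e^{-Cd}\le\varepsilon_{\rm cvx}(\gamma)\le\varepsilon_{\rm par}(\gamma)\le Ce^{-cd}.
$$

*The upper bound is obtained by Algorithm 1 with the cubic grid.*

**Interpretation.** The Gaussian profile has limiting variance $2$. The cube uses $7/5$ of it, leaving $3/5$ for the width. The simple choice $h=\sqrt6\exp\big(G\sqrt{3/(20d)}\big)$, with $G$ standard normal, already gives vanishing error. The exponential rate needs a more precise width distribution.

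**Lemma 1 [Schemes to bins].**

*(a) Algorithm 1 moves every point by noise distributed as $hO(U-U')$. Here $U,U'$ are uniform in $T$, and all four variables are independent.*

*(b) Suppose a scheme with convex bins has error $\varepsilon$ for $\kappa$, and let $\eta>0$. There is a random bin $D$ of the scheme such that $\mathrm{TV}(U-U',\kappa)\le\varepsilon+\eta$, where $U,U'$ are conditionally independent and uniform in $D$.*

**Theorem 3 [Bins to Gaussian factors].** *As $d\to\infty$,*

$$
\sup_{D\text{ convex body}}\Delta_1(\nu_D)\to0,
\qquad
\sup_{D\text{ parallelepiped}}\Delta_{7/5}(\nu_D)\to0.
$$

**Interpretation.** This is the main step. The log-distance between two points of any convex body contains, approximately, an independent Gaussian summand. A variance bound would not be enough, since an event of small probability can carry all the variance. That is what happens for the bins in Theorem 5.

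**Theorem 4 [Extremal tiles].** *After translation, the profile of the cube converges to $N(0,7/5)$ in total variation. The profile of the Voronoi cell in (F3) converges likewise to $N(0,1)$.*

**Theorem 5 [Unrestricted bins].** *In every dimension,*

$$
\sup_{\kappa\text{ radial}}\varepsilon_{\rm all}(\kappa)=\frac1{d+1}.
$$

**Interpretation.** Take a bin made of $d+1$ tiny pieces at the vertices of a regular simplex. Resampling moves a point by an almost fixed distance, unless it stays in its own piece.

## 5 Discussion: Consequences for Density Sketches

**Hash partitions.** The experiments in [1] use $\ell_2$ locality-sensitive hashing. With standard choices, the bin index is $\lfloor(Wx+b)/h\rfloor$, where $W$ is a $d\times d$ standard Gaussian matrix and $b$ is uniform in $[0,h]^d$. The noise is $hW^{-1}(U-U')$, with $U,U'$ uniform in the unit cube.

The length $|W^{-1}e_1|$ is the reciprocal of the distance from the first row of $W$ to the span of the others. By rotation invariance, the noise length is therefore distributed as $h|U-U'|/|G|$, with $G$ an independent standard normal. It has infinite mean, and its profile has density at most $C/\sqrt d$. So, whatever the width, this scheme has error tending to $1$ for every kernel in Corollary 1. For the Gaussian kernel, an orthogonal $W$ and a suitable random $h$ reduce the error to $Ce^{-cd}$.

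**Finite memory.** A sketch of one data point samples its histogram exactly. Our lower bounds thus apply to the sketches of [1] at every memory size. In the upper bounds, finite memory adds at most the expected total variation between the sketch's sampling law and its histogram.

**Limitations.** Our guarantees average over the partition, so independent KDE samples require independent partitions. We give no rate for $\eta_d$. We also give no efficient algorithm for the lattices in (F3).

## 6 Conclusion

In high dimension, the radial kernels that a density sketch can sample are determined by one number for each class of bins: $7/5$ for parallelepipeds and $1$ for convex bodies. Unrestricted bins remove the obstruction. The optimal exponent in Theorem 2 remains open.

## Appendix A

### A.1 Lemma 1: Schemes to bins

(a) Given $h$ and $O$, the point $O^\top x/h-s$ is uniform modulo $\Lambda$. A finite union of tiles is a fundamental domain of $\Lambda$. Hence the position $U'$ of this point within its tile is uniform in $T$. Sampling replaces $U'$ by an independent copy $U$.

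(b) Let $X$ be uniform in $Q=[0,N]^d$, independently of the partition. Let $D=\mathrm{bin}(X)$, and let $Y$ be uniform in $D$. Then $\mathrm{TV}(Y-X,\kappa)\le\varepsilon$.

Let $E$ be the event $D\subseteq Q$. On $E$, the point $X$ is uniform in $D$ given the partition and $D$. Set $U=Y$. Set $U'=X$ on $E$, and otherwise draw $U'$ afresh from $D$. Then $U,U'$ are conditionally independent and uniform in $D$.

Since $U-U'=Y-X$ on $E$, the identity $1-\mathrm{TV}(f,g)=\int\min(f,g)$ gives, for every $R$,

$$
\mathrm{TV}(U-U',\kappa)\le\varepsilon+\int_{|z|>R}\kappa+\mathbb P(E^c,\ |Y-X|\le R).
$$

If $\operatorname{diam}D>M$, then (F4) bounds the conditional probability of $|Y-X|\le R$ by $2dR/M$. If $\operatorname{diam}D\le M$ and $E$ fails, then $X$ is within $M$ of $\partial Q$. The last term is therefore at most $2dR/M+2dM/N$. Choose $R$, then $M$, then $N$ large. ∎

### A.2 Theorem 3: Bins to Gaussian factors

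For a convex body $D$, put

$$
V=\sqrt d\left(\frac{|U-U'|^2}{\mathbb E|U-U'|^2}-1\right).
$$

Up to translation, $\nu_D$ is the law of $\sqrt d\log(1+V/\sqrt d)$. Center and scale $D$ so that the covariance $\Sigma$ of $U$ has trace $d$. Then

$$
V=\frac{|U|^2+|U'|^2-2d}{2\sqrt d}-\frac{\langle U,U'\rangle}{\sqrt d},
\qquad
\operatorname{Var}V=\frac{\operatorname{Var}|U|^2}{2d}+\frac{\operatorname{tr}\Sigma^2}{d}\ge1.
\tag{1}
$$

The variance formula holds because $|U|^2$, $|U'|^2$ and $\langle U,U'\rangle$ are uncorrelated. Limits below are taken along a sequence of bodies with $d\to\infty$, and $G$ denotes an independent standard normal.

**Lemma 2.** *(a) If $\operatorname{Var}V\to\infty$, then $\Delta_v(\nu_D)\to0$ for every fixed $v$.*

*(b) If $V$ converges weakly to $\rho$, then $\sqrt d\log(1+V/\sqrt d)$ converges to $\rho$ in total variation.*

*Proof.* (a) Let $Y=\sqrt d+V$, so $Y\ge0$ and $\mathbb EY=\sqrt d$. Put $b=(\operatorname{Var}V)^{1/4}$ and $Y'=Y+bG$. By (F2), $\mathrm{TV}(Y,Y')\to0$.

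Fix $t$ and let $a=e^{t/\sqrt d}$. Comparing two normal laws conditionally on $Y$ gives, for large $d$,

$$
\mathrm{TV}(Y',aY')\le C|a-1|(1+\sqrt d/b)\to0.
$$

Thus $\mathrm{TV}(Y,aY)\to0$. This says that $\nu_D$ is asymptotically invariant under translation by $t$. Dominated convergence gives $\mathrm{TV}(\nu_D,\nu_D*N(0,v))\to0$.

(b) By (F2) and (1), $\mathrm{TV}(V,V+bG)\le C\sqrt b$ for every $b>0$. The limit $\rho$ inherits this bound by lower semicontinuity. For fixed $b$, the densities of $V+bG$ converge pointwise, and hence in $L^1$. Letting $b\to0$ shows that $V\to\rho$ in total variation and that $\rho$ has a density.

The maps $u\mapsto\sqrt d\log(1+u/\sqrt d)$ converge to the identity in $C^1$ on compact sets. The claim follows by approximating the density of $\rho$ in $L^1$ by continuous functions of compact support. ∎

The next lemma says that an inner product stays Gaussian after we reveal one vector completely and a short description of the other.

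**Lemma 3.** *Let $X,Y$ be independent and uniform in a convex body, with mean zero and identity covariance. Let $B=\operatorname{diag}(b_i)$, where $0\le b_i\le\beta$ and $\sigma^2=\sum b_i^2\le L$. Put $S=\langle BX,Y\rangle$. If $J$ is a function of $X$ with at most $N$ values, then for $|t|\le t_0$,*

$$
\mathbb E\left|\mathbb E[e^{itS}\mid J,Y]-e^{-\sigma^2t^2/2}\right|
\le C_{L,t_0}\,\psi\beta\,(1+\log N).
$$

*Proof.* Let $\Phi(x)=\mathbb Ee^{it\langle Bx,Y\rangle}$ and $A(t)=\mathbb E\Phi(X)$. Bessel's inequality gives $|\nabla\Phi|\le|t|\beta$. By (F1),

$$
\operatorname{Var}\Phi(X)\le\psi t^2\beta^2. \tag{2}
$$

We first estimate $A$ using a Stein kernel, constructed as in [15]. By (F1), $|\mathbb E[X_jg(X)]|\le\sqrt\psi\,\|\nabla g(X)\|_2$. The Riesz theorem gives a matrix field $\tau$ whose rows satisfy

$$
\mathbb E[X_jg(X)]=\mathbb E\langle\tau_j(X),\nabla g(X)\rangle,
\qquad \mathbb E|\tau_j|^2\le\psi.
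$$

Taking $g(x)=x_j$ shows $\mathbb E\tau_{jj}=1$. Apply the identity conditionally on $Y$. With $M=B\tau(X)B$, we obtain

$$
A'(t)=-t\,\mathbb E\big[\langle MY,Y\rangle e^{itS}\big].
$$

Given $X$, the quadratic form has mean $\operatorname{tr}M$ and, by (F1), variance at most $4\psi\|M\|_{\rm HS}^2$. Since $\mathbb E\|M\|_{\rm HS}^2\le\psi\beta^2\sigma^2$, replacing the form by $\operatorname{tr}M$ changes the expectation by at most $2\psi\beta\sigma$.

Next, $\mathbb E\operatorname{tr}M=\sigma^2$ and $\|\operatorname{tr}M\|_2\le\sqrt\psi\,\sigma^2$. By (2),

$$
\big|\mathbb E[\operatorname{tr}M\cdot\Phi(X)]-\sigma^2A(t)\big|\le\psi\sigma^2|t|\beta.
$$

Hence $|A'+\sigma^2tA|\le C_{L,t_0}\psi\beta$. As $A(0)=1$, integration gives

$$
|A(t)-e^{-\sigma^2t^2/2}|\le C_{L,t_0}\psi\beta. \tag{3}
$$

Now let $p_j=\mathbb P(J=j)>0$ and $H_j(y)=\mathbb E[e^{it\langle BX,y\rangle}\mid J=j]$. The tail bound in (F1) gives

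$$
\mathbb E\big[|\langle X,\theta\rangle|\ \big|\ J=j\big]\le C\log(e/p_j)
$$

for every unit $\theta$. So $|\nabla H_j|\le C|t|\beta\log(e/p_j)$, and (F1) yields

$$
\sum_jp_j\,\mathbb E|H_j(Y)-\mathbb EH_j(Y)|\le C\sqrt\psi\,|t|\beta(1+\log N).
$$

Finally, $\mathbb EH_j(Y)=\mathbb E[\Phi(X)\mid J=j]$. Thus (2) gives $\sum_jp_j|\mathbb EH_j(Y)-A(t)|\le\sqrt\psi\,|t|\beta$. Combine these two bounds with (3). ∎

**Lemma 4.** *Suppose $\operatorname{Var}V\le L$ and $V$ converges weakly to $\rho$. Then $\rho=\mu*N(0,1)$ for some law $\mu$. For parallelepipeds, the same holds with $N(0,7/5)$.*

*Proof.* Let $v$ be the claimed variance. It suffices to prove the following for all $t_0,\eta>0$. For large $d$, the characteristic function of $V$ is within $\eta$, on $[-t_0,t_0]$, of that of a law with a Gaussian factor of variance at least $v-o(1)$. Indeed, $\hat\rho(t)e^{vt^2/2}$ is then a continuous pointwise limit of characteristic functions, and Lévy's continuity theorem applies.

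*Convex bodies.* Diagonalize $\Sigma$. Write $U_i=\sqrt{\lambda_i}X_i$ and $U'_i=\sqrt{\lambda_i}Y_i$, and put $b_i=\lambda_i/\sqrt d$. By (1),

$$
\sum b_i=\sqrt d,\qquad \sum b_i^2\le L,\qquad
\frac{\langle U,U'\rangle}{\sqrt d}=\sum b_iX_iY_i.
$$

Fix an integer $m$. The intervals $(d^{-a},d^{-a/3}]$, for $a=3^{-1},\dots,3^{-m}$, are disjoint. Choose $a$ so that the $b_i$ in its interval contribute at most $L/m$ to $\sum b_i^2$. Call an index *small* if $b_i\le d^{-a}$ and *large* if $b_i>d^{-a/3}$.

There are at most $Ld^{2a/3}$ large indices. The indices that are not small contribute at most $Ld^{a}\le Ld^{1/3}$ to $\sum b_i$. By Cauchy–Schwarz, for large $d$,

$$
\sigma^2:=\sum_{\rm small}b_i^2\ge\frac{(\sqrt d-Ld^{1/3})^2}{d}=1-o(1).
$$

Let $J$ record $|U|^2$ and the $X_i$ with large index, each rounded to a multiple of $1/d$. Since $X_i$ has mean zero and variance one, (F4) implies $|X_i|\le4d$. Hence $|U|^2\le16d^3$, and the number $N$ of values of $J$ satisfies $\log N\le C_Ld^{2a/3}\log d$.

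Put $S=\sum_{\rm small}b_iX_iY_i$. In (1), round the quantities recorded by $J$, and drop the terms of the inner product that are neither small nor large. This gives a function $R$ of $(J,Y)$ with

$$
\|V-(R-S)\|_2\le\sqrt{L/m}+C_L/d.
$$

Apply Lemma 3 to $S$, with $\beta=d^{-a}$. For $|t|\le t_0$,

$$
\big|\mathbb Ee^{itV}-e^{-\sigma^2t^2/2}\,\mathbb Ee^{itR}\big|
\le t_0\sqrt{L/m}+C_{L,t_0}\,d^{-a/3}\log^2d.
$$

Choose $m$ large and then $d$ large, using $a\ge3^{-m}$.

*Parallelepipeds.* Here $U-U'=A\xi$ for a matrix $A$, where the $\xi_i$ are independent symmetric triangular variables of variance one. They satisfy $\mathbb E\xi_i^3=0$ and $\mathbb E\xi_i^4=12/5$. With $B=\sqrt d\,A^\top A/\operatorname{tr}(A^\top A)$,

$$
V=\sum_iB_{ii}(\xi_i^2-1)+\sum_{i\ne j}B_{ij}\xi_i\xi_j,
\qquad \operatorname{tr}B=\sqrt d.
$$

Let $\beta_i$ be the Euclidean norm of row $i$ of $B$. Then $\sum\beta_i^2\le\operatorname{Var}V\le L$. Fix $\delta>0$ and let $I=\{i:\beta_i\le\delta\}$.

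We use Lindeberg replacement, as in [16]. For each $i\in I$ in turn, replace the pair $(\xi_i,\xi_i^2-1)$ by $(G_i,\sqrt{7/5}\,G_i')$, using independent standard normals. The two pairs have the same mean and covariance. The expression for $V$ is affine in the pair. Its two coefficients are independent of the pair and have third absolute moments at most $C\beta_i^3$. By Taylor's theorem, the characteristic function changes in total by at most

$$
C|t|^3\sum_{i\in I}\beta_i^3\le C|t|^3L\delta.
$$

The resulting variable has the independent Gaussian summand $\sqrt{7/5}\sum_{i\in I}B_{ii}G_i'$. Since $\sum_{i\notin I}B_{ii}\le L/\delta$, its variance is at least $\frac75(\sqrt d-L/\delta)^2/d=\frac75-o(1)$. Choose $\delta$ small and then $d$ large. ∎

*Proof of Theorem 3.* Suppose the relevant $\Delta_v(\nu_D)$ stays bounded away from zero along a sequence. Pass to a subsequence on which either $\operatorname{Var}V\to\infty$, or $\operatorname{Var}V$ is bounded and $V$ converges weakly. Lemma 2(a) rules out the first case. Lemmas 4 and 2(b) rule out the second. ∎

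### A.3 Theorem 4: Extremal tiles

For the cube, $V=d^{-1/2}\sum(\xi_i^2-1)$ converges weakly to $N(0,7/5)$. Apply Lemma 2(b).

For the lattice we use an entropy comparison in the spirit of [17]. Scale its Voronoi cell $T$ so that the ball in (F3) has radius $\sqrt d$. The cell is symmetric, so $\mathbb EU=0$. Comparing volumes gives

$$
\mathbb P(|U|^2\le d-u)\le Cd^2e^{-u/2}\qquad(u\ge0).
$$

Thus $\operatorname{Var}|U|^2=O(\log^2d)$ and $d-O(\log d)\le\operatorname{tr}\Sigma\le d$.

The Gaussian maximizes entropy for a given covariance. The eigenvalues $\lambda_i$ of $\Sigma$ therefore satisfy

$$
\tfrac12\sum\log(2\pi e\lambda_i)\ge\log\operatorname{vol}T\ge\tfrac d2\log(2\pi e)-O(\log d).
$$

So the nonnegative numbers $u_i=\lambda_i-1-\log\lambda_i$ have sum $O(\log d)$. Since $(\lambda_i-1)^2\le C(u_i+u_i^2)$, we get $\operatorname{tr}\Sigma^2=d+O(\log^2d)$.

Rescaling by $1+o(1)$ and using (1) gives $\operatorname{Var}V\to1$. By Lemma 4, every weak limit point of $V$ has the form $\mu*N(0,1)$. Its second moment is at most one, so $\mu$ is the point mass at zero. Lemma 2(b) completes the proof. ∎

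### A.4 Theorem 5: Unrestricted bins

*Upper bound.* Let $v_0=0,v_1,\dots,v_d$ be the vertices of a regular simplex with unit edges. Put

$$
P=\Big\{\sum_{k=1}^d t_kv_k:0\le t_k<1\Big\},\qquad
\Lambda=\Big\{\sum_{k=1}^d z_kv_k:z\in\mathbb Z^d,\ \sum_k kz_k\equiv0 \pmod{d+1}\Big\}.
$$

The points $v_0,\dots,v_d$ represent the cosets of $\Lambda$ in the lattice that they generate. This is the classical semicross tiling, in a different basis.

Cut $P$ into $N^d$ translates $P'$ of $P/N$. The sets $\lambda+P'+\{v_0,\dots,v_d\}$, for $\lambda\in\Lambda$, form a periodic tiling by translates of $T=P/N+\{v_0,\dots,v_d\}$. Apply Algorithm 1 with $h$ distributed as $|Z|$, where $Z\sim\kappa$.

With probability $d/(d+1)$, the points $U,U'$ lie in different pieces of $T$, and then $\big||U-U'|-1\big|\le d/N$. Conditionally on this event, the noise is radial. Its profile is $\nu_\kappa$ convolved with a law that concentrates at zero as $N\to\infty$. By continuity of translation in $L^1$, this profile tends to $\nu_\kappa$ in total variation. Hence $\varepsilon_{\rm all}(\kappa)\le1/(d+1)$.

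*Lower bound.* No $d+2$ points of $\mathbb R^d$ have all pairwise distances equal to one. By compactness, there is $\delta\in(0,1)$ such that no $d+2$ points have all pairwise distances in $I=[1,1+\delta]$.

Draw $n$ independent points from any law, and join the pairs whose distance lies in $I$. Turán's theorem bounds the number of edges by $\frac d{d+1}\frac{n^2}2$. Taking expectations and letting $n\to\infty$, two independent points from any law have distance in $I$ with probability at most $d/(d+1)$.

Let $\kappa$ be uniform on the shell $\{z:|z|\in I\}$, and take any scheme, with error $\varepsilon$. Define $Q,X,Y$ as in A.1. Given the partition, $\mathrm{bin}(X)$ and the event $Y\in Q$, the points $X,Y$ are independent and uniform in $\mathrm{bin}(X)\cap Q$. Therefore

$$
1-\varepsilon\le\mathbb P(|Y-X|\in I)\le\frac d{d+1}+\mathbb P\big(\operatorname{dist}(X,\partial Q)\le2\big).
$$

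Let the side of $Q$ tend to infinity. ∎

### A.5 Theorem 2: Gaussian kernel

**Lower bound.** By Lemma 1(b), it suffices to bound $\varepsilon$ from below when $D$ is a random convex body with $\mathrm{TV}(U-U',\gamma)\le\varepsilon$. We may assume $\varepsilon\le e^{-8d}$.

Let $w$ be the width of $D$ in the first coordinate. Shrinking $D$ by a factor of four toward its two extreme points in that direction shows that

$$
\mathbb P(U_1-U_1'\ge w/2\mid D)\ge16^{-d}.
$$

With $\ell=8\sqrt d$, it follows that $\mathbb P(w>\ell)\le16^d(e^{-8d}+\varepsilon)\le1/2$.

Define $F(t)=\mathbb E[\mathbf 1\{w\le\ell\}e^{it(U_1-U_1')}]$. Given $D$, the characteristic function of $U_1-U_1'$ is nonnegative. Hence

$$
F(0)\ge\tfrac12,\qquad 0\le F(t)\le e^{-t^2/2}+2\varepsilon,\qquad |F^{(k)}(t)|\le\ell^k.
$$

Let $R=A\sqrt d$ with $A\ge1$, and let $k=\lceil8eR\ell\rceil$. Interpolate $F$ at the points $R(1+j/k)$, for $0\le j<k$. The interpolation error at zero is at most $(2R\ell)^k/k!\le1/4$. The absolute values of the Lagrange weights at zero sum to at most

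$$
\sum_{j=0}^{k-1}\frac{(2k)^{k-1}}{j!\,(k-1-j)!}\le(4e)^k\le e^{C_0Ad},
$$

with $C_0$ absolute. Thus

$$
\tfrac14\le e^{C_0Ad}\big(e^{-A^2d/2}+2\varepsilon\big).
$$

For a large absolute constant $A$, this gives $\varepsilon\ge e^{-C_0Ad}/16$.

**Upper bound.** We divide the two characteristic functions near the origin and show that the resulting density is positive wherever it matters. This takes three applications of the saddle point method, in the following form.

Say that a sequence $f_d$ has *type* $a>0$ if, on a fixed complex disc about zero and for large $d$, we have $f_d=A_de^{d\Psi}$, where:

- $\Psi(u)=-au^2/2+O(u^3)$ is analytic;
- the $A_d$ are analytic and converge uniformly to a function $A$ with $A(0)>0$.

Call a quantity *negligible* if it is $O(e^{-cd})$ for some $c>0$, uniformly in its real argument.

**Lemma 5.** *Let $f_d$ have type $a$, and let $\varphi(u)=\pm u+O(u^2)$ be analytic near zero. For every sufficiently small fixed $r>0$,*

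$$
g_d(w)=\sqrt d\int_{-r}^rf_d(u)e^{idw\varphi(u)}\,du
$$

*has type $1/a$. If $\varphi(u)=-u$, then $g_d$ is negligible on the real set $|w|\ge x_0$, for each fixed $x_0>0$.*

*Proof.* Put $F(u,w)=\Psi(u)+iw\varphi(u)$. The implicit function theorem gives an analytic critical point $u(w)=\pm iw/a+O(w^2)$. The critical value is $\Psi^*(w)=-w^2/(2a)+O(w^3)$.

Choose $r$, and then a disc for $w$, so that $|u(w)|\le r$ and $|\partial_u^2F+a|\le a/2$ for $|u|\le2r$. Move the contour to $u(w)+[-r,r]$, adding two connecting segments. On the shifted interval,

$$
\operatorname{Re}\big(F(u(w)+t,w)-\Psi^*(w)\big)\le-at^2/4.
$$

After shrinking the disc, continuity gives $\operatorname{Re}(F-\Psi^*)\le-ar^2/8$ on the connecting segments. Substituting $t=s/\sqrt d$ and using dominated convergence, we get, uniformly in $w$,

$$
g_d(w)e^{-d\Psi^*(w)}\to A(u(w))\sqrt{\frac{2\pi}{-\partial_u^2F(u(w),w)}}.
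$$

The limit is positive at zero, which proves the first claim.

For the second, note that $\operatorname{Re}\Psi(t+iy)\le-at^2/4+ay^2$ when $|t+iy|\le2r$. If $w\ge x_0$, move the contour to $\operatorname{Im}u=-y$, with fixed $0<y<\min(r/4,x_0/a)$. The integrand is $O(e^{d(ay^2-x_0y)})$ on the horizontal segment and $O(e^{d(ay^2-ar^2/4)})$ on the vertical ones. Both are negligible. For $w\le-x_0$, move the contour upward. ∎

For the unit cube, $|U-U'|^2=\frac d6(1+Y)$, where $Y=\frac1d\sum(\xi_i^2-1)$. Let $f$ be the density of $\log(1+Y)$. Let $q$ be the density of $\log(|Z|^2/d)$, for $Z\sim\gamma$. Hats denote characteristic functions. The radii $r_1,r_2,r_3$ below are small constants chosen in that order.

*Step 1: the cube.* Let $\chi(u)=\mathbb Ee^{iu(\xi_1^2-1)}$, so $\chi^d$ has type $7/5$. The density of $\xi_1^2$ is in $L^{3/2}$. Hence $\chi\in L^3(\mathbb R)$ by Hausdorff–Young, and $\sup_{|u|\ge r_1}|\chi(u)|<1$ over real $u$. By Fourier inversion, the density of $Y$ differs negligibly from

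$$
f_1(y)=\frac d{2\pi}\int_{-r_1}^{r_1}\chi(u)^de^{-iduy}\,du.
$$

By Lemma 5, $f_1/\sqrt d$ has type $5/7$. Hoeffding's inequality makes $\mathbb P(|Y|>r_2)$ negligible. So for real $z$, the value $\hat f(dz)$ differs negligibly from

$$
M_d(z)=\int_{-r_2}^{r_2}f_1(y)e^{idz\log(1+y)}\,dy.
$$

By Lemma 5 again, $M_d$ has type $7/5$.

*Step 2: the Gaussian.* Stirling's formula gives

$$
\hat q(dz)=\frac{\Gamma(d/2+idz)}{\Gamma(d/2)(d/2)^{idz}}
=\frac{1+O(1/d)}{\sqrt{1+2iz}}\,\exp\Big(d\big[(\tfrac12+iz)\log(1+2iz)-iz\big]\Big).
$$

This holds uniformly on a small complex disc and on the real line. Thus $\hat q(dz)$ has type $2$. For real $z$, the bracket has real part $-\int_0^{|z|}\arctan(2s)\,ds$. The integral of $|\hat q(dz)|$ over $|z|>r_3$ is therefore negligible.

*Step 3: deconvolution.* The ratio $\hat q(dz)/M_d(z)$ has type $2-7/5=3/5$. In particular, it is bounded on $[-r_3,r_3]$. Define

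$$
m(x)=\frac d{2\pi}\int_{-r_3}^{r_3}\frac{\hat q(dz)}{M_d(z)}\,e^{-idzx}\,\mathrm dz.
$$

On $\mathbb R$, this function is real by conjugate symmetry, and $|m|\le Cd$. By Lemma 5, $m/\sqrt d$ has type $5/3$. So there is a fixed $x_0\in(0,1/2)$ such that, for large $d$, the function $m$ is positive at zero and has no zero in $[-x_0,x_0]$. It is therefore positive on that interval, and by Lemma 5 it is negligible outside it. Put $m_+=m\mathbf 1_{[-x_0,x_0]}$.

Convolving $m$ with $f$ multiplies its integrand by $\hat f(dz)$. Steps 1 and 2 then show that $m*f-q$ is negligible. Hence so is $m_+*f-q$.

Outside $[-1,1]$, the mass of $q$ is negligible by chi-square tail bounds. The mass of $m_+*f$ there is at most $Cd\,\mathbb P(|\log(1+Y)|>1/2)$, which is also negligible. Consequently,

$$
\|m_+*f-q\|_1\le Ce^{-cd},\qquad \Big|\int m_+-1\Big|\le Ce^{-cd}.
$$

Let $\log(h^2/6)$ have density $m_+/\int m_+$. By Lemma 1(a), the noise is radial and its profile is within $Ce^{-cd}$ of $\nu_\gamma$. Increasing $C$ covers the remaining finitely many dimensions. ∎

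### A.6 Theorem 1 (Main Theorem) and Corollary 1

Let $v=7/5$ for parallelepipeds and $v=1$ for convex bins.

*Lower bounds.* Take a scheme with error $\varepsilon$, and the random bin $D$ from Lemma 1(b). Passing to profiles gives $\mathrm{TV}(\nu_\kappa,\mathbb E\nu_D)\le\varepsilon+\eta$. Since $\Delta_v$ is convex and Lipschitz, Jensen's inequality in $L^1(\mathbb R)$ gives

$$
\Delta_v(\nu_\kappa)\le\varepsilon+\eta+\sup_D\Delta_v(\nu_D).
$$

Here $\eta$ is arbitrary. The last term does not depend on $\kappa$ and tends to zero by Theorem 3.

*Upper bounds.* Use the corresponding tile $T$ from Theorem 4. By Lemma 1(a), the noise is radial, and its profile is $\nu_T$ convolved with the law of $\sqrt d\log h^2$. Given any $\mu$, choose this law to be the translate of $\mu$ that compensates for the translation in Theorem 4. The error is then at most

$$
\mathrm{TV}(\nu_\kappa,\mu*N(0,v))+o(1),
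$$

uniformly in $\kappa$ and $\mu$. Take the infimum over $\mu$. The bound for unrestricted bins is Theorem 5. ∎

*Proof of Corollary 1.* A change of bandwidth only translates the profile.

If $\kappa\propto e^{-|x|^p}$, then $|Z|^p$ has the Gamma law with shape $d/p$. By Stirling's formula and Scheffé's lemma, a translate of $\nu_\kappa$ converges in total variation to $N(0,4/p)$.

If $4/p\ge v$, this law has the factor $N(0,v)$, so the limiting error is zero. If $4/p<v$, its density exceeds that of $N(0,v)$ exactly on a centered interval $I$. Every $\mu$ satisfies $(\mu*N(0,v))(I)\le N(0,v)(I)$. Hence $\Delta_v(N(0,4/p))=\delta(p,v)$.

For the uniform and Epanechnikov kernels on the unit ball, $|Z|^2$ has law $\mathrm{Beta}(d/2,1)$ and $\mathrm{Beta}(d/2,2)$, respectively. In both cases $\mathbb E(1-|Z|^2)\le4/d$, so the profile converges weakly to the point mass at zero. Every $\mu*N(0,v)$ has density at most $(2\pi v)^{-1/2}$. Therefore $\Delta_v(\nu_\kappa)\to1$. ∎
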